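\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Assumption}[Thm]{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\p}{\partial}
\newcommand{\ges}{\hat{\gamma}_n}
\newcommand{\aes}{\hat{\alpha}_n}

\title[A short proof of the Schwarz type expansion]{A short proof of the
Schwarz type expansion for ergodic stochastic differential equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Eguchi and Uehara's expansion of the
log-marginal Gaussian quasi-likelihood for possibly misspecified ergodic
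stochastic differential equation (SDE) models. The quasi-likelihoods are linear
in three random measures on the real line which do not involve the parameter.
Testing these measures on half-lines gives all the required uniformity in the
parameter, using only a covariance bound and It\^o's isometry. One argument
covers scale and drift, Wiener and pure-jump noise, and correct and incorrect
specification. No result from the estimation theory of SDE models is used.
\end{abstract}

\maketitle

\section{Introduction}

Let the observed process $X$ solve the scalar equation
\begin{equation}\label{true}
dX_t=A(X_t)\,dt+C(X_{t-})\,dZ_t,
\end{equation}
in which:
\begin{itemize}
\item $A$ and $C$ are Lipschitz functions;
\item $Z$ is a standardized L\'evy process, either Wiener or pure-jump;
\item $X_0$ and $Z$ are independent and generate the underlying filtration.
\end{itemize}
The data are the values of $X$ at the times $t_j=jh_n$, $0\le j\le n$, where
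$T_n:=nh_n\to\infty$ and $nh_n^2\to0$. To these data one fits a model
\begin{equation}\label{model}
dX_t=a(X_t,\al)\,dt+c(X_{t-},\gam)\,dZ_t,
\end{equation}
whose parameters range over bounded convex domains
$\Theta_\gam\subset\R^{p_\gam}$ and $\Theta_\al\subset\R^{p_\al}$. The model
need not contain \eqref{true}.

Schwarz \cite{Sch78} obtained his information criterion by expanding the
logarithm of a marginal likelihood. For discretely sampled SDEs the likelihood
is rarely explicit, and the Gaussian quasi-likelihood is the usual substitute.
Eguchi and Masuda \cite{EM18} justified the resulting criterion for correctly
specified ergodic diffusions. The main theorem of Eguchi and Uehara
\cite[Theorem 3.1]{EU19} shows that the expansion keeps its form under
misspecification and under L\'evy noise, although the scale estimator may then
converge more slowly. Later work treats correctly specified multidimensional
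L\'evy driven models \cite{EM22} and robust volatility models \cite{EM26}.

A proof of such an expansion has a probabilistic part, which controls the
quasi-likelihood uniformly in the parameter, and an analytic part, which is
Laplace's method. In \cite{EU19}, diffusions with a correctly specified scale are
referred to \cite{EM18}. For the other cases the probabilistic part, including a
bound on third derivatives, is imported from six papers on quasi-likelihood
estimation, among them \cite{Kes97,UY11,Mas13,Ueh18}. The integral is then
estimated separately on two regions. General versions of the analytic part can
be found in \cite[Theorems 4 and 5]{Mil21} and \cite[Appendix A]{EM26}; see also
\cite[Appendix A]{JKM17}. They too take the uniform estimates as input. The
usual way to obtain those estimates is a tightness or Sobolev argument on the
parameter space, based on martingale moments of order higher than its dimension;
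see \cite[Section 4.1]{Mas13}.

Our simplification is to work on the state space instead. Each function of $x$
that occurs in the quasi-likelihoods is, up to a constant, a superposition of
indicators of half-lines, and the parameter enters only through the weights. It
therefore suffices to estimate one half-line at a time in $L^1(P)$ and to
integrate. This removes the tightness argument, the higher-order martingale
inequalities and the third derivatives. Since it gives uniform convergence of
the Hessians, the analytic part takes one application of dominated convergence.
Consistency of the estimators comes out along the way, and their rates play no
role.

The ingredients have precedents. The superposition is the classical device which
identifies the Kantorovich distance on the line with the $L^1$ distance between
distribution functions; see \cite{Ded08,DM15} for dependent data. Sums and
integrals of increments marked by half-lines are used in goodness-of-fit tests
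for diffusions \cite{NN07,TN18}. Our Lemma \ref{laplace} is a second-derivative
version of Laplace's method for deterministic sequences, close to
\cite[Theorem 4]{Mil21}, and we claim no novelty for it. The passage to almost
surely convergent subsequences is also used in \cite{EU19,JKM17}. What we add is
the observation that the half-line device can replace all the estimation theory
on which the expansion has rested.

Section \ref{sec_ass} fixes the setting and Section \ref{sec_res} states the
theorem. The complete proof is in the Appendix.

\section{Notations and Assumptions}\label{sec_ass}

The following conventions are used throughout.
\begin{itemize}
\item $\Theta=\Theta_\gam\times\Theta_\al$, and a bar denotes closure.
\item $\Delta_jX=X_{t_j}-X_{t_{j-1}}$ and $w_q(x)=(1+|x|)^q$.
\item $m(g)=\int g\,dm$ for a signed measure $m$, and $v^{\otimes2}=vv^\top$ for
a column vector $v$.
\item $(P_t)$ is the transition semigroup of the Markov process $X$, and $\nu_0$
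is the L\'evy measure of $Z$.
\item $\lesssim$ means inequality up to a nonrandom constant. The constant may
depend on $q$, but not on $n$, time, the parameter or the test function.
\end{itemize}

The six assumptions below are those of \cite{EU19}, with the weight $1+|x|^q$
replaced by the equivalent weight $w_q$. Remark \ref{less} lists the parts that
we do not need.

\begin{Assumption}\label{noise}
$E[Z_1]=0$, $E[Z_1^2]=1$, and $Z_1$ has finite moments of all orders. Either $Z$
is a Wiener process, or it is a pure-jump L\'evy process with Blumenthal--Getoor
index less than $2$.
\end{Assumption}

\begin{Assumption}\label{ergodic}
There is a probability measure $\pi_0$ with the following property. For each
$q>0$ there are $K,\kappa>0$ such that
\[
|P_tg(x)-\pi_0(g)|\le Ke^{-\kappa t}w_q(x)\qquad(t\ge0,\ x\in\R)
\]
for all Borel functions $g$ with $|g|\le w_q$. Moreover,
$\sup_{t\ge0}E[w_q(X_t)]<\infty$ for each $q>0$.
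\end{Assumption}

Taking $t=0$ and $g=w_q\wedge M$ with $M\to\infty$ shows that
$\pi_0(w_q)<\infty$.

\begin{Assumption}\label{prior}
The prior densities $\pi_1$ on $\Theta_\gam$ and $\pi_2$ on $\Theta_\al$ are
bounded and continuous.
\end{Assumption}

Let $\gam^\star$ and $\al^\star$ maximize, over $\bar\Theta_\gam$ and
$\bar\Theta_\al$ respectively, the functions
\[
\GG_1(\gam)=-\pi_0\Big(\log c^2(\cdot,\gam)+\frac{C^2}{c^2(\cdot,\gam)}\Big),
\qquad
\GG_2(\al)=-\pi_0\Big(\frac{(A-a(\cdot,\al))^2}{c^2(\cdot,\gam^\star)}\Big).
\]

\begin{Assumption}\label{ident}
The maximizers are unique and $(\gam^\star,\al^\star)\in\Theta$. For some
$\chi_\gam,\chi_\al>0$ and all $(\gam,\al)\in\Theta$,
\[
\GG_1(\gam^\star)-\GG_1(\gam)\ge\chi_\gam|\gam-\gam^\star|^2,\qquad
\GG_2(\al^\star)-\GG_2(\al)\ge\chi_\al|\al-\al^\star|^2.
\]
\end{Assumption}

\begin{Assumption}\label{smooth}\leavevmode
\begin{enumerate}
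\item The Lipschitz functions $A$ and $C$ have two derivatives, of at most
polynomial growth.
\item The functions $a(\cdot,\al^\star)$ and $c(\cdot,\gam^\star)$ are
Lipschitz.
\item The function $c$ has no zeros. For $i\le1$ and $l\le5$, the derivatives
$\p_x^i\p_\al^la$ and $\p_x^i\p_\gam^lc$ exist and extend continuously to
$\R\times\bar\Theta$. These functions and $1/c$ grow at most polynomially in
$x$, uniformly on $\bar\Theta$.
\end{enumerate}
\end{Assumption}

With $a$, $c$ and their derivatives evaluated at $(\gam^\star,\al^\star)$, put
\begin{equation}\label{fisher}
\begin{split}
\II_\gam&=\pi_0\Big(4\,\frac{(\p_\gam c)^{\otimes2}}{c^4}\,C^2
-2\,\frac{c\,\p_\gam^2c-(\p_\gam c)^{\otimes2}}{c^4}\,(C^2-c^2)\Big),\\
\II_\al&=\pi_0\Big(2\,\frac{(\p_\al a)^{\otimes2}}{c^2}
-2\,\frac{\p_\al^2a}{c^2}\,(A-a)\Big).
\end{split}
\end{equation}

\begin{Assumption}\label{posdef}
Both matrices in \eqref{fisher} are positive definite.
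\end{Assumption}

The stepwise Gaussian quasi-likelihoods are
\begin{align*}
\GG_{1,n}(\gam)&=-\sum_{j=1}^n\Big\{\log c^2(X_{t_{j-1}},\gam)
+\frac{(\Delta_jX)^2}{h_nc^2(X_{t_{j-1}},\gam)}\Big\},\\
\GG_{2,n}(\al)&=-\sum_{j=1}^n
\frac{(\Delta_jX-h_na(X_{t_{j-1}},\al))^2}{h_nc^2(X_{t_{j-1}},\ges)}.
\end{align*}
The estimators $\ges$ and $\aes$ are any measurable maximizers of $\GG_{1,n}$
over $\bar\Theta_\gam$ and of $\GG_{2,n}$ over $\bar\Theta_\al$.

\section{Main results}\label{sec_res}

\begin{Thm}[{Eguchi and Uehara \cite[Theorem 3.1]{EU19}}]\label{main}
Under Assumptions \ref{noise}--\ref{posdef},
\begin{align*}
\log\int_{\Theta_\gam}e^{\GG_{1,n}(\gam)}\pi_1(\gam)\,d\gam
&=\GG_{1,n}(\ges)-\frac{p_\gam}{2}\log n+\log\pi_1(\gam^\star)
+\frac{p_\gam}{2}\log2\pi-\frac12\log\det\II_\gam+o_p(1),\\
\log\int_{\Theta_\al}e^{\GG_{2,n}(\al)}\pi_2(\al)\,d\al
&=\GG_{2,n}(\aes)-\frac{p_\al}{2}\log T_n+\log\pi_2(\al^\star)
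+\frac{p_\al}{2}\log2\pi-\frac12\log\det\II_\al+o_p(1).
\end{align*}
\end{Thm}

The right-hand sides are finite only if $\pi_1(\gam^\star)$ and
$\pi_2(\al^\star)$ are positive, which is implicit in \cite{EU19}. We prove,
whether or not they are positive, that in probability
\begin{align}
n^{p_\gam/2}\int_{\Theta_\gam}e^{\GG_{1,n}(\gam)-\GG_{1,n}(\ges)}
\pi_1(\gam)\,d\gam
&\longrightarrow\frac{(2\pi)^{p_\gam/2}\,\pi_1(\gam^\star)}{\sqrt{\det\II_\gam}},
\label{lim1}\\
T_n^{p_\al/2}\int_{\Theta_\al}e^{\GG_{2,n}(\al)-\GG_{2,n}(\aes)}
\pi_2(\al)\,d\al
&\longrightarrow\frac{(2\pi)^{p_\al/2}\,\pi_2(\al^\star)}{\sqrt{\det\II_\al}}.
\label{lim2}
\end{align}
The theorem follows by taking logarithms.

\begin{Rem}\label{less}
The proof works unchanged under weaker hypotheses.
\begin{itemize}
\item The condition $nh_n^2\to0$ can be replaced by $h_n\to0$.
\item $Z$ may have both a Gaussian part and jumps, with any Blumenthal--Getoor
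index.
\item In Assumption \ref{smooth}, the derivatives of $A$ and $C$ and item (2)
are not used, and $l\le2$ suffices in item (3).
\end{itemize}
\end{Rem}

\begin{Rem}
The first two terms of each expansion form the quasi-Bayesian information
criterion of \cite{EU19}. Its selection consistency is a separate assertion,
which we do not address. For L\'evy noise, Eguchi and Masuda \cite{EM22} found
that consistent selection of the scale calls for a tempered marginal
quasi-likelihood. Our proof also gives tempered expansions. Taking
$r_n=n\beta_n$ in Lemma \ref{laplace} yields \eqref{lim1} with
$(\beta_n\GG_{1,n},n\beta_n)$ in place of $(\GG_{1,n},n)$, for any positive
constants $\beta_n$ with $n\beta_n\to\infty$.
\end{Rem}

\section{Appendix}

Write $h=h_n$, $T=T_n$ and $\epsilon_n=h^{1/2}+T^{-1/2}$, so that
$\epsilon_n\to0$. Define three random signed measures on $\R$ by
\[
\mu_{0,n}(g)=\frac1n\sum_{j=1}^ng(X_{t_{j-1}}),\qquad
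\mu_{k,n}(g)=\frac1T\sum_{j=1}^ng(X_{t_{j-1}})(\Delta_jX)^k\quad(k=1,2).
\]
Their limits will be
\[
\mu_0(g)=\pi_0(g),\qquad\mu_1(g)=\pi_0(Ag),\qquad\mu_2(g)=\pi_0(C^2g).
\]
Put $R_{k,n}=\mu_{k,n}-\mu_k$. We first bound this error for a single test
function, which need not be continuous.

\begin{Lem}\label{single}
Let $q>0$. Then $E|R_{k,n}(g)|\lesssim\epsilon_n$ for $k=0,1,2$ and all Borel
functions $g$ with $|g|\le w_q$.
\end{Lem}

\begin{proof}
Let $\varphi=g-\pi_0(g)$. For $i\le j$, the Markov property and Assumption
\ref{ergodic} give
\[
\big|E[\varphi(X_{t_i})\varphi(X_{t_j})]\big|
=\big|E[\varphi(X_{t_i})\,P_{t_j-t_i}\varphi(X_{t_i})]\big|
\lesssim e^{-\kappa(j-i)h}.
\]
Hence $E[R_{0,n}(g)^2]\lesssim n^{-1}\sum_{l\ge0}e^{-\kappa lh}\lesssim1/T$,
which settles $k=0$. That case also applies to $Ag$ and $C^2g$, whose absolute
values are $\lesssim w_{q+2}$. So it remains to compare $\mu_{1,n}(g)$ with
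$\mu_{0,n}(Ag)$, and $\mu_{2,n}(g)$ with $\mu_{0,n}(C^2g)$.

Let $N_t=[Z]_t-t$, where $[Z]$ is the quadratic variation. This is a centered
L\'evy process with $E[N_1^2]=\int z^4\nu_0(dz)<\infty$; it vanishes in the
Wiener case. For $M=Z$ or $M=N$ and square-integrable predictable $H$, It\^o's
isometry states that
\[
E\Big[\Big(\int_0^tH_s\,dM_s\Big)^2\Big]=E[M_1^2]\int_0^tE[H_s^2]\,ds.
\]
For $s\in(t_{j-1},t_j]$ define the predictable processes
\[
Y_s=X_{t_{j-1}},\qquad\delta_s=X_{s-}-Y_s,\qquad
A_s=A(X_{s-}),\qquad C_s=C(X_{s-}).
\]
Equation \eqref{true}, the isometry and the moment bounds on $X$ give
$E[\delta_s^2]\lesssim h$. Integration by parts gives
$(\Delta_jX)^2=\int_{(t_{j-1},t_j]}(2\delta_s\,dX_s+C_s^2\,d[Z]_s)$. Summing
over $j$, we obtain
\begin{align*}
\mu_{1,n}(g)-\mu_{0,n}(Ag)
&=\frac1T\int_0^Tg(Y_s)\big\{(A_s-A(Y_s))\,ds+C_s\,dZ_s\big\},\\
\mu_{2,n}(g)-\mu_{0,n}(C^2g)
&=\frac1T\int_0^Tg(Y_s)\big\{(C_s^2-C^2(Y_s)+2\delta_sA_s)\,ds
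+2\delta_sC_s\,dZ_s+C_s^2\,dN_s\big\}.
\end{align*}
Let $V_s=(1+|X_{s-}|+|Y_s|)^{q+2}$, so that $E[V_s^2]\lesssim1$. Since $A$ and
$C$ are Lipschitz, the $ds$-integrands, including the factor $g(Y_s)$, are
$\lesssim|\delta_s|V_s$ in absolute value. By the Cauchy--Schwarz inequality
these terms have $L^1(P)$ norm $\lesssim h^{1/2}$. The $dZ$- and $dN$-integrands
are $\lesssim V_s$ in absolute value. By the isometry these terms have $L^2(P)$
norm $\lesssim T^{-1/2}$.
\end{proof}

The next lemma is the key step. It bounds the error for all smooth test
functions simultaneously.

\begin{Lem}\label{uniform}
Let $q>0$. There are random variables $D_n$ with $E[D_n]\lesssim\epsilon_n$ such
that, at every sample point,
\[
|R_{k,n}(f)|\le D_n\qquad\text{for $k=0,1,2$ and all $f\in\mathcal C^1(\R)$
with $|f|\vee|f'|\le w_q$.}
\]
\end{Lem}

\begin{proof}
Put $e_y=\mathbf 1_{[y,\infty)}$ for $y>0$ and $e_y=-\mathbf 1_{(-\infty,y]}$
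for $y\le0$. Then
\[
f(x)=f(0)+\int_\R f'(y)\,e_y(x)\,dy.
\]
The total variation measure of $R_{k,n}$ has moments of all orders, so Fubini's
theorem gives the asserted inequality with
\[
D_n=\sum_{k=0}^2\Big\{|R_{k,n}(1)|+\int_\R w_q(y)\,|R_{k,n}(e_y)|\,dy\Big\}.
\]
Since $e_y(x)\ne0$ implies $|y|\le|x|$, Lemma \ref{single} with exponent $q+2$
applies to $x\mapsto w_{q+2}(y)e_y(x)$. Thus
$E|R_{k,n}(e_y)|\lesssim\epsilon_n/w_{q+2}(y)$ uniformly in $y$, and
\[
E[D_n]\lesssim\epsilon_n\Big(1+\int_\R\frac{dy}{(1+|y|)^2}\Big)=3\epsilon_n.
\qedhere
\]
\end{proof}

The last lemma involves no probability.

\begin{Lem}\label{laplace}
Let $U\subset\R^p$ be bounded and open, and let
$F_n,F\in\mathcal C(\bar U)\cap\mathcal C^2(U)$ satisfy $F_n\to F$ and
$\p^2F_n\to\p^2F$ uniformly. Suppose that $F$ has a unique maximizer $v^\star$
over $\bar U$, that $v^\star\in U$, and that $\II=-\p^2F(v^\star)$ is positive
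definite. Let $\hat v_n$ maximize $F_n$ over $\bar U$. Then
$\hat v_n\to v^\star$, and for every bounded continuous $\rho$ on $U$ and every
positive sequence $r_n\to\infty$,
\begin{equation}\label{lap}
r_n^{p/2}\int_Ue^{r_n\{F_n(v)-F_n(\hat v_n)\}}\rho(v)\,dv
\longrightarrow\frac{(2\pi)^{p/2}\rho(v^\star)}{\sqrt{\det\II}}.
\end{equation}
\end{Lem}

\begin{proof}
Let $L_n=F_n(\hat v_n)-F_n\ge0$. Two facts hold for points $v_n\in\bar U$, along
any subsequence.
\begin{enumerate}
\item[(a)] \emph{If $L_n(v_n)\to0$, then $v_n\to v^\star$.} Indeed,
$F(v_n)=\max F_n+o(1)\to F(v^\star)$, so $v^\star$ is the only limit point of
$(v_n)$. In particular $\hat v_n\to v^\star$. Hence $\hat v_n\in U$ and
$\p F_n(\hat v_n)=0$ for large $n$.
\item[(b)] \emph{If $v_n\to v^\star$, then
$L_n(v_n)=\frac12(v_n-\hat v_n)^\top(\II+o(1))(v_n-\hat v_n)$.} This is Taylor's
formula at $\hat v_n$, since the intermediate point tends to $v^\star$ and the
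Hessians converge uniformly.
\end{enumerate}
It follows that, for some $\lambda>0$ and all large $n$,
\begin{equation}\label{quad}
L_n(v)\ge\lambda|v-\hat v_n|^2\qquad(v\in U).
\end{equation}
Otherwise $L_n(v_n)/|v_n-\hat v_n|^2\to0$ along a subsequence, for some points
$v_n\ne\hat v_n$. As $U$ is bounded, this forces $L_n(v_n)\to0$, and then (a)
and (b) contradict the positive definiteness of $\II$.

Now substitute $v=\hat v_n+u/\sqrt{r_n}$. The left-hand side of \eqref{lap}
becomes the integral of $\mathbf 1_U(v)e^{-r_nL_n(v)}\rho(v)$ over $u\in\R^p$.
By (b) the integrand tends to $e^{-u^\top\II u/2}\rho(v^\star)$ for each $u$,
and by \eqref{quad} it is dominated by $e^{-\lambda|u|^2}\sup|\rho|$. Dominated
convergence gives \eqref{lap}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
With $a=a(\cdot,\al)$ and $c=c(\cdot,\gam)$, set
\[
F_{1,n}(\gam)=-\mu_{0,n}(\log c^2)-\mu_{2,n}(c^{-2}),\qquad
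F_{2,n}(\gam,\al)=2\mu_{1,n}(ac^{-2})-\mu_{0,n}(a^2c^{-2}).
\]
Define $F_1$ and $F_2$ in the same way, with $\mu_k$ in place of $\mu_{k,n}$.
Then $\GG_{1,n}=nF_{1,n}$ and $\GG_1=F_1$. Expanding the squares in $\GG_{2,n}$
and $\GG_2$ gives
\begin{equation}\label{drift}
\begin{split}
\GG_{2,n}(\al)&=TF_{2,n}(\ges,\al)-n\mu_{2,n}\big(c^{-2}(\cdot,\ges)\big),\\
\GG_2(\al)&=F_2(\gam^\star,\al)-\pi_0\big(A^2c^{-2}(\cdot,\gam^\star)\big),
\end{split}
\end{equation}
where the last term in each line does not depend on $\al$.

Consider the functions $\log c^2$, $c^{-2}$, $ac^{-2}$, $a^2c^{-2}$ and their
partial derivatives of order at most two in the parameters. By Assumption
\ref{smooth}(3) and the inequality $|\log c^2|\le2(|c|+|c|^{-1})$, there is a
$q$ such that each of these functions $f$ is $\mathcal C^1$ in $x$ with
$|f|\vee|\p_xf|\lesssim w_q$, uniformly on $\Theta$. This has two consequences.

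First, we may differentiate under $\pi_0$. So $F_1$ and $F_2$ are
$\mathcal C^2$, and they and their derivatives up to order two are continuous up
to the boundary. Differentiating once more the identities
\[
\p_\gam\Big(\log c^2+\frac{C^2}{c^2}\Big)
=2\,\frac{\p_\gam c}{c}\Big(1-\frac{C^2}{c^2}\Big),\qquad
\p_\al\frac{(A-a)^2}{c^2}=-2\,\frac{(A-a)\,\p_\al a}{c^2},
\]
and comparing with \eqref{fisher}, we find $-\p_\gam^2F_1(\gam^\star)=\II_\gam$
and $-\p_\al^2F_2(\gam^\star,\al^\star)=\II_\al$.

Second, Lemma \ref{uniform} applies to a fixed multiple of each $f$. Together
with continuity up to the boundary, it gives
\begin{equation}\label{C2}
\sup_{\bar\Theta_\gam}\big|\p_\gam^l(F_{1,n}-F_1)\big|
+\sup_{\bar\Theta}\big|\p_\al^l(F_{2,n}-F_2)\big|\lesssim D_n\qquad(l=0,2).
\end{equation}

Since $E[D_n]\to0$, every subsequence has a further subsequence along which
$D_n\to0$ almost surely. We work along the latter, at a fixed sample point where
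$D_n\to0$. By \eqref{C2} and Assumptions \ref{prior}, \ref{ident} and
\ref{posdef}, Lemma \ref{laplace} applies to $F_{1,n}\to F_1$ with $r_n=n$ and
$\rho=\pi_1$. It yields \eqref{lim1} and $\ges\to\gam^\star$. Then \eqref{C2}
and the uniform continuity of $\p_\al^lF_2$ on $\bar\Theta$ give
\[
\sup_{\al\in\bar\Theta_\al}
\big|\p_\al^lF_{2,n}(\ges,\al)-\p_\al^lF_2(\gam^\star,\al)\big|\to0
\qquad(l=0,2).
\]
In view of \eqref{drift}, Lemma \ref{laplace} now applies to
$F_{2,n}(\ges,\cdot)\to F_2(\gam^\star,\cdot)$ with $r_n=T_n$ and $\rho=\pi_2$,
and it yields \eqref{lim2}.

Thus every subsequence has a further subsequence along which \eqref{lim1} and
\eqref{lim2} hold almost surely. Both limits therefore hold in probability.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ded08} S.~Dede. An empirical central limit theorem in $L^1$ for
stationary sequences. arXiv:0812.2839.

\bibitem{DM15} J.~Dedecker and F.~Merlev\`ede. Behavior of the Wasserstein
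distance between the empirical and the marginal distributions of stationary
$\alpha$-dependent sequences. arXiv:1503.00113.

\bibitem{EM18} S.~Eguchi and H.~Masuda. Schwarz type model comparison for LAQ
models. \emph{Bernoulli}, 24(3):2278--2327, 2018.

\bibitem{EM22} S.~Eguchi and H.~Masuda. Gaussian quasi-information criteria for
ergodic L\'evy driven SDE. arXiv:2203.04039.

\bibitem{EM26} S.~Eguchi and H.~Masuda. Robustified Gaussian quasi-BIC for
volatility. arXiv:2603.29463.

\bibitem{EU19} S.~Eguchi and Y.~Uehara. Schwartz type model selection for
ergodic stochastic differential equation models. arXiv:1904.12398.

\bibitem{JKM17} A.~Jasra, K.~Kamatani, and H.~Masuda. Bayesian inference for
stable L\'evy driven stochastic differential equations with high-frequency data.
arXiv:1707.08788.

\bibitem{Kes97} M.~Kessler. Estimation of an ergodic diffusion from discrete
observations. \emph{Scand. J. Statist.}, 24(2):211--229, 1997.

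\bibitem{Mas13} H.~Masuda. Convergence of Gaussian quasi-likelihood random
fields for ergodic L\'evy driven SDE observed at high frequency.
\emph{Ann. Statist.}, 41(3):1593--1641, 2013.

\bibitem{Mil21} J.~W. Miller. Asymptotic normality, concentration, and coverage
of generalized posteriors. \emph{J. Mach. Learn. Res.}, 22, 2021.
arXiv:1907.09611.

\bibitem{NN07} I.~Negri and Y.~Nishiyama. Goodness of fit test for ergodic
diffusion processes. arXiv:math/0701022.

\bibitem{Sch78} G.~Schwarz. Estimating the dimension of a model.
\emph{Ann. Statist.}, 6(2):461--464, 1978.

\bibitem{TN18} K.~Tsukuda and Y.~Nishiyama. Weak convergences of marked
empirical processes in a Hilbert space and their applications. arXiv:1808.05925.

\bibitem{UY11} M.~Uchida and N.~Yoshida. Estimation for misspecified ergodic
diffusion processes from discrete observations. \emph{ESAIM Probab. Stat.},
15:270--290, 2011.

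\bibitem{Ueh18} Y.~Uehara. Statistical inference for misspecified ergodic L\'evy
driven stochastic differential equation models. arXiv:1702.00908.

\end{thebibliography}

\end{document}
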